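# Overlapping Temporal Decomposition without Decay of Sensitivity: Global Convergence at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose an overlapping decomposition scheme for long-horizon optimal control whose convergence does not rest on a decay of sensitivity. Each subproblem fades its stage costs in and out across the overlaps, where neighbors coordinate through states and prices. We give a sufficient condition for convergence, a quadratic dissipativity inequality along the optimal trajectory. It admits nonconvex costs, nonlinear dynamics, and arbitrary closed constraint sets. Under this condition the scheme converges from every initial guess to the global solution, once the overlap $\omega$ reaches an explicit threshold. After $T$ rounds the error at every stage is $O((\omega T)^{-1/2})$, uniformly in the horizon. For strongly convex problems every overlap works. We prove that no nearest-neighbor method on subdomains of length $O(\omega)$ has a better worst-case rate. We also give a constrained linear quadratic system on which the scheme of Shin, Faulwasser, Zanon, and Zavala fails for every overlap. When sensitivity does decay, a restarted version of our scheme converges linearly.

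## I. Introduction

Optimal control problems (OCPs) with very many stages are common in energy storage, production planning, and economic model predictive control. Their solutions often stay on constraints for long periods, and their models are often nonconvex. Temporal decomposition spreads such a problem over parallel processors. Shin, Faulwasser, Zanon, and Zavala [1] introduced an iterative scheme with overlapping subdomains. Their main theorem assumes *asymptotic decay of sensitivity* (ADS): a boundary perturbation affects the primal-dual solution at distance $n$ by a factor of at most $\varepsilon_n\to0$. It concludes that the maximum-norm error contracts by $2\varepsilon_\omega$ per iteration. They verified ADS for unconstrained linear quadratic (LQ) problems with one input, and expected an extension to inequality constraints.

In this work, we obtain a horizon-independent maximum-norm bound without ADS. We keep the subdomains of [1] and spread the boundary conditions over the overlaps. ADS is replaced by *quadratic dissipativity* (QD), which requires no smoothness, no controllability, and no regularity of the active constraints. The resulting rate is $(\omega T)^{-1/2}$, and it is optimal. The scheme has to be changed, because that of [1] can fail on a controllable, positive definite LQ problem with input bounds. As in [1], subproblems are solved exactly. For nonconvex problems the optimal rate uses convexified subproblems, while ordinary ones give $\omega^{-1/2}T^{-1/4}$.

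Earlier analyses of overlapping schemes treat problems whose sensitivity decays. Xu and Anitescu [2] bounded the error of one overlapping solve for LQ problems under a uniform controllability condition. Na et al. [3] proved local linear convergence for equality-constrained nonlinear OCPs with large overlap. Shin, Anitescu, and Zavala [4] treated inequality-constrained quadratic programs, assuming uniform singular value bounds for all optimal basis matrices. The Newton-type methods [5], [6] drive the KKT residual to zero from any initial guess for equality-constrained problems. Continuous-time LQ problems are studied in [7], [8]. Lin et al. [9] observe that global decay cannot be expected under constraints or nonlinear dynamics. Dual decomposition [10] and time splitting [11] need no decay, but their standard guarantees concern convex problems and involve the whole trajectory.

Several of our tools are borrowed. The update is of progressive hedging type [12], with a penalty that grows as in accelerated primal-dual methods [13]. The weights are modeled on the IMS localization formula [14]. Exponentially weighted estimates appear in optimal control in [15], and the lower bound uses the indistinguishability argument of distributed computing [16].

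Section II describes the problem and the scheme. Section III introduces QD and proves convergence. Section IV treats constrained LQ problems and contains the negative results. Section V gives a nonconvex example.

## II. Basic Definitions and Setting

Let $\mathbb I_{M:P}:=\mathbb Z\cap[M,P]$, and let $\|\cdot\|$ be the Euclidean norm. We consider the OCP
$$
\begin{aligned}
\min\ &\textstyle\sum_{i=0}^{N-1}\ell_i(x_i,u_i)&&\text{(1a)}\\
\text{s.t. }&x_0=x_0^*,&&\text{(1b)}\\
&x_{i+1}=f_i(x_i,u_i),\quad (x_i,u_i)\in Z_i.&&\text{(1c)}
\end{aligned}
$$
A terminal cost, such as the linear one in [1], is absorbed in $\ell_{N-1}$. We write $v_i:=(x_i,u_i,x_{i+1})$. A trajectory on $\mathbb I_{M:P}$ is *admissible* if it satisfies (1c) for $i\in\mathbb I_{M:P-1}$, and also (1b) when $M=0$.

Fix an overlap $\omega\ge1$ and integers $a_1,\dots,a_{K-1}$ with $a_1\ge0$, $a_{j+1}-a_j\ge2\omega$, and $a_{K-1}+2\omega<N$. The overlap regions are $O_j:=\mathbb I_{a_j+1:a_j+2\omega}$. The subdomain $D_k$ runs from the first index of $O_{k-1}$ to the last index of $O_k$, except that $D_1$ starts at $0$ and $D_K$ ends at $N$. We put $B_k:=O_{k-1}\cup O_k$, with $O_0=O_K=\emptyset$. These are the subdomains of [1] when its $j$th non-overlapping block ends at $a_j+\omega$.

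**Remark 1 (The result of [1]).** Let $\mathcal P_{M:P}(\zeta,p)$ be the problem of minimizing $\sum_{i=M}^{P-1}\ell_i+p^\top x_P$ subject to (1c) and $x_M=\zeta$. The scheme of [1] solves this problem on each $D_k$. It takes $\zeta$ from the states of the left neighbor and $p$ from the adjoints $\lambda$ of the right neighbor.

We use ADS in the following form, with Euclidean norms. There are a closed convex set $X$, a set $\Lambda$, and a nonincreasing sequence $\varepsilon_n\to0$ such that the optimal pairs $(x_i^*,\lambda_i^*)$ lie in $X\times\Lambda$. Moreover, for $(\zeta,p)\in X\times\Lambda$, the primal-dual solution of $\mathcal P_{M:P}(\zeta,p)$ exists, stays in $X\times\Lambda$, and satisfies
$$
\max\{\|x_i-x_i^*\|,\|\lambda_i-\lambda_i^*\|\}\le\varepsilon_{i-M}\|\zeta-x_M^*\|+\varepsilon_{P-i}\|p-\lambda_P^*\|.\tag{2}
$$
By [1, Theorem 1], $T$ iterations then multiply the maximum error by at most $(2\varepsilon_\omega)^T$.

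We now describe our scheme. Let $s(r):=\sin^2(\pi r/4\omega)$ on $[0,2\omega]$, extended by $0$ on the left and by $1$ on the right. With $a_0=-\infty$ and $a_K=+\infty$, define the stage weights
$$
\theta_i^k:=s(i-a_{k-1})-s(i-a_k).
$$
They sum to one over $k$, and at most two are nonzero at each stage. The weight $\theta_i^k$ is positive exactly for the stages $i$ with $i,i+1\in D_k$. For $i\in O_j$ and $k\in\{j,j+1\}$, put
$$
\delta_i^k:=\theta_{i-1}^k-\theta_i^k,\qquad \kappa_i^k:=\tfrac12(\theta_{i-1}^k+\theta_i^k),\qquad c_i:=\kappa_i^j\kappa_i^{j+1}.
$$
Then $\delta_i:=\delta_i^j=-\delta_i^{j+1}>0$, $\sum_{i\in O_j}\delta_i=1$, and $\kappa_i^j+\kappa_i^{j+1}=1$.

The scheme has parameters $m>0$ and $\beta\ge0$. It stores a state guess $\bar x_i$ and a price $\lambda_i$ at each overlap index. An admissible trajectory on $D_k$ is given the cost
$$
F_k:=\sum_i\theta_i^k\ell_i(x_i,u_i)+\sum_{i\in B_k}\Big(\delta_i^k\lambda_i^\top x_i+\beta\delta_i\|x_i-\bar x_i\|^2\Big).
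$$
For $\mu\ge0$, the subproblem is
$$
\mathcal Q_k(\bar x,\lambda,\mu):\qquad\min\ \mathbb E F_k+\frac\mu2\sum_{i\in B_k}\kappa_i^k\|\mathbb Ex_i-\bar x_i\|^2.\tag{3}
$$
The minimum is over finite mixtures of admissible trajectories on $D_k$, and $\mathbb E$ is the mean over the mixture.

**Remark 2.** If $\mu=0$, a single trajectory minimizing $F_k$ solves (3). A single trajectory also suffices if (1) is convex with affine dynamics, by Jensen's inequality. In both cases (3) is an ordinary OCP, with a free initial state when $k>1$.

Choose a schedule with $\gamma_1=1$ and $1\le\gamma_{t+1}\le\gamma_t+1$. Set $\sigma_0=\mu_0=0$ and, for $t\ge1$,
$$
\sigma_t:=\tfrac m4\gamma_t,\qquad \mu_t:=\tfrac m4(\gamma_t-1),\qquad \Gamma_T:=\textstyle\sum_{t=1}^T\gamma_t.
$$

**Algorithm 1 (Decomposition with tapered overlap).** Given $(\bar x^{(0)},\lambda^{(0)})$, repeat for $t=0,\dots,T$:

1. For all $k$ in parallel, solve $\mathcal Q_k(\bar x^{(t)},\lambda^{(t)},\mu_t)$. Denote the mean states and stage vectors of the solution by $\hat x_i^{(t,k)}$ and $\hat v_i^{(t,k)}$.
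2. For each $j$ and $i\in O_j$, set
$$
\bar x_i^{(t+1)}=\kappa_i^j\hat x_i^{(t,j)}+\kappa_i^{j+1}\hat x_i^{(t,j+1)},\qquad
\lambda_i^{(t+1)}=\lambda_i^{(t)}+\sigma_t\frac{c_i}{\delta_i}\big(\hat x_i^{(t,j)}-\hat x_i^{(t,j+1)}\big).
$$

Return $v_i^{[T]}:=\Gamma_T^{-1}\sum_{t=1}^T\gamma_t\sum_k\theta_i^k\hat v_i^{(t,k)}$.

Each round takes one subproblem solve and one exchange between neighbors. We call $\gamma_t\equiv1$ the *plain* schedule and $\gamma_t=t$ the *accelerated* schedule. The plain schedule has $\mu_t=0$, so it never needs mixtures.

## III. Convergence Results

Our only standing assumption on the data is the following.

**Assumption 1.** The maps $\ell_i$ and $f_i$ are continuous, and the sets $Z_i$ are closed.

The first lemma quantifies the weak coupling produced by a long overlap.

**Lemma 1.** We have $\delta_i\le\pi/(4\omega)$ and $\sum_{i\in O_j}\delta_i^2/c_i\le5/\omega$.

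*Proof.* Let $h=\pi/(2\omega)$ and $\alpha=(i-a_j-\frac12)h$. From $s(r)=(1-\cos rh)/2$ we get
$$
\delta_i=\sin\alpha\,\sin(h/2),\qquad 4c_i=1-\cos^2\alpha\,\cos^2(h/2)\ge\sin^2\alpha.
$$
Hence $\delta_i\le h/2$ and $\delta_i^2\le h^2c_i$. Finally, $2\omega h^2<5/\omega$. ∎

We now state the condition that replaces ADS. Given a reference trajectory $v^*$, write $\Delta x_i:=x_i-x_i^*$, $\Delta v_i:=v_i-v_i^*$, and $\Delta\ell_i:=\ell_i(x_i,u_i)-\ell_i(x_i^*,u_i^*)$.

**Property 1 (Quadratic dissipativity).** There are a feasible trajectory $v^*$ of (1), vectors $\lambda_0^*,\dots,\lambda_N^*$ with $\lambda_N^*=0$, and constants $m>0$, $\beta\ge0$ such that every admissible trajectory on any $\mathbb I_{M:P}$, $0\le M<P\le N$, satisfies
$$
\sum_{i=M}^{P-1}\Delta\ell_i+\lambda_P^{*\top}\Delta x_P-\lambda_M^{*\top}\Delta x_M\ \ge\ \frac m2\sum_{i=M}^{P-1}\|\Delta v_i\|^2-\frac\beta2\Big(\|\Delta x_M\|^2+\mathbf 1_{P<N}\|\Delta x_P\|^2\Big).\tag{4}
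$$

The case $M=0$, $P=N$ shows that $v^*$ is the unique global solution of (1). The property persists if $m$ is decreased or $\beta$ is increased, so Algorithm 1 needs only conservative values.

**Proposition 1.** Let $v^*$ be feasible and $\lambda_N^*=0$. Each of the following implies (4).

(a) There are storage functions $S_i$ with $S_N=0$ and $|S_i(x)-\lambda_i^{*\top}(x-x_i^*)|\le\frac\beta2\|x-x_i^*\|^2$, such that every admissible stage satisfies
$$
\Delta\ell_i+S_{i+1}(x_{i+1})-S_i(x_i)\ge\tfrac m2\|\Delta v_i\|^2 .
$$

(b) For all $(x_i,u_i)\in Z_i$ with $x_0=x_0^*$, and with $r_i:=f_{i-1}(x_{i-1},u_{i-1})-x_i$,
$$
\sum_{i=0}^{N-1}\Delta\ell_i+\sum_{i=1}^{N-1}\Big(\lambda_i^{*\top}r_i+\frac\beta2\|r_i\|^2\Big)\ge\frac m2\sum_{i=0}^{N-1}\|(x_i,u_i,f_i(x_i,u_i))-v_i^*\|^2 .
$$

(c) For all $M<P$, let $\tilde V(\zeta)$ be the optimal value of $\mathcal P_{M:P}(\zeta,\lambda_P^*)$ with stage costs $\ell_i-\frac m2\|\Delta v_i\|^2$. The value $\tilde V(x_M^*)$ is attained by $v^*$, and $\tilde V$ is differentiable with $\|\nabla\tilde V(\zeta)-\lambda_M^*\|\le\beta\|\zeta-x_M^*\|$ for all $\zeta$.

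*Proof.* For (a), sum over $i\in\mathbb I_{M:P-1}$ and apply the bounds on $S_M$ and $S_P$.

For (b), use the given trajectory at stages $M,\dots,P-1$ and $(x_i^*,u_i^*)$ elsewhere. The only residuals that can be nonzero are $r_M=-\Delta x_M$ (if $M>0$) and $r_P=\Delta x_P$ (if $P<N$).

For (c), the modified cost of the given trajectory is at least $\tilde V(x_M)$. Integrating the gradient bound gives $\tilde V(x_M)\ge\tilde V(x_M^*)+\lambda_M^{*\top}\Delta x_M-\frac\beta2\|\Delta x_M\|^2$. ∎

**Remark 3 (Relation with turnpikes and ADS).** Condition (a) is a quadratic version of the time-varying strict dissipativity used in turnpike theory [17]. Condition (b) is a quantitative form of exactness of the augmented Lagrangian [18]. When the adjoint is the gradient of the optimal value, the bound in (c) is (2) at $i=M$ for a perturbed cost, with $\beta=\varepsilon_0$. In that case, ADS on the whole state space implies QD if it survives some small quadratic perturbation, and the decay of $\varepsilon_n$ is not used. We do not claim that ADS without this margin implies QD.

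The next lemma transfers (4) to the subproblems. For a solution of (3), define
$$
y_i:=\bar x_i-x_i^*,\qquad \nu_i:=\lambda_i-\lambda_i^*,\qquad \xi_i^k:=\mathbb E\Delta x_i,\qquad G_k:=\tfrac12\sum_i\theta_i^k\,\mathbb E\|\Delta v_i\|^2.
$$
Since $\|\Delta v_i\|^2\ge\|\Delta x_i\|^2+\|\Delta x_{i+1}\|^2$, Jensen's inequality gives
$$
\sum_{i\in B_k}\kappa_i^k\|\xi_i^k\|^2\le G_k.\tag{5}
$$

**Lemma 2.** Under Assumption 1 and Property 1, problem (3) has a solution. Every solution satisfies
$$
mG_k+\sum_{i\in B_k}\big(\delta_i^k\nu_i+\mu\kappa_i^k(\xi_i^k-y_i)\big)^\top\xi_i^k\ \le\ 2\beta\sum_{i\in B_k}\delta_i\|y_i\|^2.\tag{6}
$$

*Proof.* For $\tau\in(0,1)$, the stages with $\theta_i^k>\tau$ form a nonempty interval $\mathbb I_{M:P-1}$. Let $\tau$ be uniformly distributed. Stage $i$ then lies in this interval with probability $\theta_i^k$. The event $M=i$ for $i\in O_{k-1}$, and the event $P=i$ for $i\in O_k$, each have probability $\delta_i$. If $k=1$ then $M=0$, and if $k=K$ then $P=N$; the corresponding boundary terms in (4) vanish. Averaging (4) over $\tau$ shows that every admissible trajectory $v$ on $D_k$ satisfies
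$$
\sum_i\theta_i^k\Delta\ell_i+\sum_{i\in B_k}\delta_i^k\lambda_i^{*\top}\Delta x_i\ge\frac m2\sum_i\theta_i^k\|\Delta v_i\|^2-\frac\beta2\sum_{i\in B_k}\delta_i\|\Delta x_i\|^2 .
$$
We also have $\|\Delta x_i-y_i\|^2-\|y_i\|^2\ge\frac12\|\Delta x_i\|^2-2\|y_i\|^2$. Therefore
$$
F_k(v)-F_k(v^*)\ge\frac m2\sum_i\theta_i^k\|\Delta v_i\|^2+\sum_{i\in B_k}\delta_i^k\nu_i^\top\Delta x_i-2\beta\sum_{i\in B_k}\delta_i\|y_i\|^2.\tag{7}
$$

Extend $F_k$ by $+\infty$ outside the admissible set. It is proper and lower semicontinuous, and it grows superlinearly by (7). The convex hull of such a function has the same three properties, and each of its finite values is attained by a finite mixture [19, Corollary 3.47]. Hence (3) has a solution.

Now mix a solution with $v^*$, giving $v^*$ the weight $\tau$. The derivative of the objective at $\tau=0$ is nonnegative, so
$$
\mathbb EF_k-F_k(v^*)+\mu\sum_{i\in B_k}\kappa_i^k(\xi_i^k-y_i)^\top\xi_i^k\le0.
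$$
Combining this with the mean of (7) yields (6). ∎

We can now prove the main result. Let $d_x:=\max\|\bar x_i^{(0)}-x_i^*\|$ and $d_\lambda:=\max\|\lambda_i^{(0)}-\lambda_i^*\|$, with maxima over the overlap indices.

**Theorem 1 (Convergence).** Let Assumption 1 and Property 1 hold, and let $\omega\ge40\beta/m$. For every initial guess, every schedule, and every $T\ge1$,
$$
\max_{0\le i<N}\|v_i^{[T]}-v_i^*\|\le\frac{33\,d_\lambda+84\,\beta d_x}{m\sqrt\omega\;\Gamma_T^{1/4}}.\tag{8}
$$
In particular, $\Gamma_T=T$ for the plain schedule, and the accelerated schedule gives
$$
\max_{0\le i<N}\|v_i^{[T]}-v_i^*\|\le\frac{40\,d_\lambda+100\,\beta d_x}{m\sqrt{\omega T}}.\tag{9}
$$
The subproblem solutions also converge to $v^*$ without averaging: $G_k^{(t)}\to0$ for every $k$.

*Proof.* Multiplying the costs, the prices, $\beta$, and $m$ by $4/m$ leaves the primal iterates unchanged. We may thus assume $m=4$. Then $\sigma_t=\gamma_t$ and $\mu_t=\gamma_t-1$ for $t\ge1$, and $b:=10\beta/\omega\le1$.

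*Step 1: one overlap.* Fix a round $t\ge1$. We drop its index and mark quantities of round $t+1$ by $+$. With sums over $i\in O_j$ and $k\in\{j,j+1\}$, define
$$
\Pi_j=\sum_i\frac{\delta_i^2}{c_i}\|\nu_i\|^2,\qquad Y_j=\sum_i\|y_i\|^2,\qquad V_j=\sum_ic_i\|\xi_i^j-\xi_i^{j+1}\|^2,
$$
$$
W_j=\sum_{i,k}\kappa_i^k\|\xi_i^k\|^2,\qquad U_j=\sum_{i,k}\kappa_i^k\|\xi_i^k-y_i\|^2.
$$
The two updates of Algorithm 1 give
$$
W_j=Y_j^++V_j,\qquad \Pi_j^+=\Pi_j+2\gamma\sum_i\delta_i\nu_i^\top(\xi_i^j-\xi_i^{j+1})+\gamma^2V_j.\tag{10}
$$
Let $\phi_j^k$ be the part of the sum on the left of (6) that comes from $O_j$. Using $2(\xi-y)^\top\xi=\|\xi-y\|^2+\|\xi\|^2-\|y\|^2$, then (10) and $\gamma-\mu=1$, we obtain
$$
2\gamma(\phi_j^j+\phi_j^{j+1})=\Pi_j^+-\Pi_j+\gamma\mu\,(Y_j^+-Y_j+U_j)-\gamma V_j.\tag{11}
$$
Since $c_i\le\kappa_i^k$, the Cauchy–Schwarz inequality gives $|\phi_j^k|\le(\sqrt{\Pi_j}+\mu\sqrt{U_j})\sqrt{W_j}$. For $\eta\in[0,1]$ with $\mu\eta^2\le1$, Young's inequality then gives
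$$
2\eta|\phi_j^k|\le\eta^2\Pi_j+\mu U_j+2W_j.\tag{12}
$$

*Step 2: a localized energy inequality.* Fix a subdomain index $k_0$. Put $w_k=(1+\eta)^{-|k-k_0|}$ and $\bar w_j=\min\{w_j,w_{j+1}\}$. The larger of $w_j,w_{j+1}$ equals $(1+\eta)\bar w_j$, so
$$
w_j\phi_j^j+w_{j+1}\phi_j^{j+1}\ge\bar w_j(\phi_j^j+\phi_j^{j+1})-\eta\bar w_j\max_k|\phi_j^k|.
$$
Let $G=\sum_kw_kG_k$ and $\Pi=\sum_j\bar w_j\Pi_j$, and define $Y,V,W$ in the same way as $\Pi$. By (5), $W\le G$.

Multiply (6) by $2\gamma w_k$ and sum over $k$. By Lemma 1 and $w_j+w_{j+1}\le3\bar w_j$, the right side is at most $3\pi\gamma\beta Y/\omega\le\gamma bY$. On the left we use (11) and (12), and the terms $U_j$ cancel. This leaves
$$
8\gamma G+\Pi^++\gamma\mu Y^+-\gamma V-2\gamma W\le(1+\gamma\eta^2)\Pi+\gamma(\mu+b)Y.
$$
Define $E_t:=\Pi^{(t)}+\gamma_t(\mu_t+b)Y^{(t)}$. The conditions on the schedule and $b\le1$ imply
$$
\gamma^+(\mu^++b)\le(\gamma+1)^2\le\gamma\mu+4\gamma .
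$$
By (10), we also have $4Y^++V+2W\le6W\le6G$. Hence
$$
E_{t+1}+2\gamma_tG^{(t)}\le(1+\gamma_t\eta^2)E_t.\tag{13}
$$

*Step 3: the initial energy.* Round $0$ has $\mu_0=0$ and does not change the prices. By Lemma 1, $\Pi_j^{(1)}=\Pi_j^{(0)}\le\bar\Pi:=5d_\lambda^2/\omega$. In this round, (5) and (6) give
$$
4G_k\le\sqrt{2\bar\Pi G_k}+4\beta d_x^2\le2G_k+\bar\Pi/4+4\beta d_x^2.
$$
It follows that $Y_j^{(1)}\le W_j^{(0)}\le G_j^{(0)}+G_{j+1}^{(0)}\le\bar\Pi/4+4\beta d_x^2$. Since $\gamma_1=1$ and $\mu_1=0$,
$$
E_1\le C_0\sum_j\bar w_j,\qquad C_0:=\frac{6.25\,d_\lambda^2+40\,\beta^2d_x^2}{\omega}.
$$

*Step 4: conclusion.* Take $\eta=\Gamma_T^{-1/2}$. Then $\mu_t\eta^2\le1$ for $t\le T$, and
$$
\prod_{t=1}^T(1+\gamma_t\eta^2)\le\mathrm e,\qquad \sum_j\bar w_j\le2\sum_{n\ge1}(1+\eta)^{-n}=2\sqrt{\Gamma_T}.
$$
Iterating (13) and using $w_{k_0}=1$, we find for every $k_0$ that
$$
\sum_{t=1}^T\gamma_tG_{k_0}^{(t)}\le\mathrm e\,C_0\sqrt{\Gamma_T}.
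$$
Each stage belongs to at most two subdomains, and $\theta_i^k\|\hat v_i^{(t,k)}-v_i^*\|^2\le2G_k^{(t)}$. Jensen's inequality therefore gives $\|v_i^{[T]}-v_i^*\|^2\le4\mathrm eC_0/\sqrt{\Gamma_T}$.

Undoing the scaling multiplies $C_0$ by $16/m^2$. Since $400\mathrm e<33^2$ and $2560\mathrm e<84^2$, we obtain (8). For $\gamma_t=t$ we have $\Gamma_T\ge T^2/2$, which gives (9). Finally, (13) with $\eta=0$ shows that $\sum_t\gamma_t\sum_kG_k^{(t)}<\infty$. ∎

The constants in Theorem 1 do not involve the horizon, the number or lengths of the subdomains, or the dimensions. The overlap has two effects. It weakens the coupling through Lemma 1. It also dilutes the boundary terms of (4), which carry all of the nonconvexity, to the size $\beta/\omega$. Linear prices thus lead to the global solution even when the ordinary Lagrangian dual has a gap. The theorem concerns the primal trajectory, and does not assert that the prices converge.

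If ADS also holds, linear convergence can be recovered. Let $x_i^{[T]}$ be the state at index $i$ in the output, and put $r_T:=(33+84\beta)/(m\sqrt\omega\,\Gamma_T^{1/4})$.

**Corollary 1.** In the setting of Theorem 1, let ADS hold with the same $(x^*,\lambda^*)$. Let the initial guess lie in $X\times\Lambda$.

(a) Let $d$ be a known bound on the initial error. Run $T$ iterations of [1] alongside Algorithm 1, and project each resulting state onto the ball of radius $r_Td$ around $x_i^{[T]}$. The state error is at most $\min\{(2\varepsilon_\omega)^T,\,2r_T\}\,d$.

(b) Let $a_{j+1}-a_j\ge L$ for all $j$, and consider the following cycle. Run Algorithm 1 and take $x^{[T]}$ as the new state guess. Then solve $\mathcal P$ on each $D_k$ with $k\ge2$, and take its adjoints on $O_{k-1}$ as the new prices. Its initial state is the new guess, projected onto $X$. Its terminal price is the one held at the start of the cycle, or $0$ if $k=K$. One cycle multiplies $\max\{d_x,d_\lambda\}$ by at most
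$$
\max\{1,\varepsilon_0\}\,r_T+\varepsilon_L .
$$

*Proof.* (a) By (8), the ball contains $x_i^*$. Projection therefore does not increase the error, and every point of the ball lies within $2r_Td$ of $x_i^*$.

(b) Let $d=\max\{d_x,d_\lambda\}$. The new states have error at most $r_Td$, also after projection onto $X$. For $k<K$, every index of $O_{k-1}$ is at distance at least $L$ from the end of $D_k$. For $k=K$, the terminal price is exact. By (2), the new prices lie in $\Lambda$ and have error at most $(\varepsilon_0r_T+\varepsilon_L)d$. ∎

Part (a) retains the state bound of [1], and its second bound remains valid if ADS fails. In part (b), the factor is below one for a horizon-independent $T$ as soon as $\varepsilon_L<1$. The requirement $2\varepsilon_\omega<1$ on the overlap is thus replaced by a weaker requirement on the block length $L\ge2\omega$.

## IV. Linear Quadratic Problems

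We now show that QD holds for constrained LQ problems, that ADS may fail for them, and that (9) is optimal. The first result covers all strongly convex problems.

**Assumption 2.** Problem (1) has the following structure.

1. The dynamics are affine, with Jacobians satisfying $\|\nabla f_i\|\le\bar a$.
2. Each $\ell_i$ is $q$-strongly convex, and each $Z_i$ is closed and convex.
3. There are a feasible $v^*$ and multipliers $\lambda^*$ with $\lambda_N^*=0$ such that $(x_i^*,u_i^*)$ minimizes $\ell_i(x,u)+\lambda_{i+1}^{*\top}f_i(x,u)-\lambda_i^{*\top}x$ over $Z_i$.

Item 3 is the KKT system. It holds for every feasible positive definite LQ problem with polyhedral constraints.

**Theorem 2.** Under Assumption 2, Property 1 holds with $m=q/(1+\bar a^2)$ and $\beta=0$. Hence, for every $\omega\ge1$, the accelerated schedule has error at most $40(1+\bar a^2)\,d_\lambda/(q\sqrt{\omega T})$.

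*Proof.* The function in item 3 exceeds its minimum by at least
$$
\tfrac q2\|(x-x_i^*,u-u_i^*)\|^2\ge\tfrac m2\|\Delta v_i\|^2 .
$$
Apply Proposition 1(a) with $S_i(x)=\lambda_i^{*\top}(x-x_i^*)$, and then (9). ∎

Both negative results use the scalar problem
$$
\ell_i(x,u)=\tfrac12x^2+\tfrac12u^2+|u|,\qquad f_i(x,u)=A_ix+u,\qquad Z_i=\mathbb R^2.\tag{14}
$$
This is a controllable LQ problem with input bounds. Indeed, minimizing $\frac12(x^2+u_1^2+u_2^2)$ over $u_1,u_2\ge1$ with $u_1-u_2=u$ gives $\ell_i(x,u)+1$. The optimality conditions are
$$
\lambda_i=x_i+A_i\lambda_{i+1},\qquad u_i=-\operatorname{sgn}(\lambda_{i+1})\max\{|\lambda_{i+1}|-1,0\}.\tag{15}
$$

**Proposition 2.** Consider (14) with $A_i\equiv1$. For every $\omega\ge1$ there are a horizon, an initial state, and a partition for which the scheme of [1] does not converge, unless $\lambda_{2\omega}^{(0)}=\lambda_{2\omega}^*$. In particular, ADS fails on $X=\Lambda=\mathbb R$.

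*Proof.* Take $N=6\omega$, $D_1=\mathbb I_{0:2\omega}$, and $D_2=\mathbb I_{1:N}$. Let $\rho=1/(N-\frac32)$ and $x_0^*=N\rho-1$. By (15), the solution is $x_i^*=\rho$ and $\lambda_i^*=(N-i)\rho$ for $i\ge1$. Here $\lambda_1^*>1>\lambda_2^*$, so only $u_0^*$ is nonzero.

The first subproblem maps its terminal price $p$ to a state $x_1=\Phi(p)$. The second maps its initial state $\zeta$ to an adjoint $\lambda_{2\omega}=\Psi(\zeta)$. Two iterations therefore map $p$ to $\Psi(\Phi(p))$. Near the solution, $u_0$ remains the only nonzero input, and (15) gives
$$
\Phi(p)=\frac{x_0^*+1-p}{2\omega},\qquad\Psi(\zeta)=4\omega\zeta .
$$
Thus $\Psi\circ\Phi$ has slope $-2$ near its fixed point $p^*=\lambda_{2\omega}^*$.

Next, the difference $(\tilde x,\tilde\lambda)$ of two solutions of a subproblem satisfies
$$
\tilde x_{i+1}=\tilde x_i-b_i\tilde\lambda_{i+1},\qquad\tilde\lambda_i=\tilde x_i+\tilde\lambda_{i+1},\qquad b_i\ge0.
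$$
If $\tilde x_0=0$, forward induction shows that all $\tilde\lambda_i$ and $-\tilde x_i$ share the weak sign of $\tilde\lambda_0$. If $\tilde\lambda_N=0$, backward induction shows that all $\tilde\lambda_i$ and $\tilde x_i$ share the weak sign of $\tilde x_N$. So $\Phi$ is nonincreasing and $\Psi$ is nondecreasing.

It follows that $\Psi\circ\Phi$ maps no point other than $p^*$ to $p^*$. Since $p^*$ is repelling, no other orbit converges to it. Under ADS, [1, Theorem 1] would give convergence for all large $\omega$, so ADS fails. ∎

For the lower bound, assign one processor to each subdomain. Each processor initially knows only the data of its own stages, and only the first knows $x_0^*$. In a round, processors may compute anything and send arbitrary messages to their neighbors.

**Theorem 3 (Optimality).** For all integers $H,T\ge1$ there are two instances of (14), differing only in the sign of $x_0^*$, with the following properties. Both satisfy Property 1 with $m=1/6$, $\beta=0$, and $\max_i|\lambda_i^*|\le1$. If every subdomain has at most $H$ stages, then after $T$ rounds the last processor's estimate of $x_N^*$ has error at least
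$$
\frac1{3\sqrt{(T+2)H}}
$$
on one of the two instances.

*Proof.* Let $J=(T+2)H$, choose $n$ with $J\le4^n<4J$, and put $N=J+n$. Take $A_i=1$ for $i<J$ and $A_i=2$ for $i\ge J$. Let $x_0^*=\pm\rho$ with $\rho=1/(3J)$.

Consider the trajectory with $u\equiv0$. It has $|x_i|=\rho$ for $i\le J$ and $|x_{J+r}|=2^r\rho$. The adjoint recursion with $\lambda_N=0$ gives
$$
0\le\lambda_ix_i=\sum_{j=i}^{N-1}x_j^2\le\rho^2\Big(J+\frac{4^n}3\Big)\le\frac73J\rho^2.
$$
Since $|x_i|\ge\rho$, we get $|\lambda_i|\le7/9$. Hence (15) holds and the trajectory is optimal. Theorem 2 applies with $q=1$ and $\bar a^2=5$.

The two final states are $\pm2^n\rho$, and $2^n\rho\ge1/(3\sqrt J)$. There are at least $T+2$ subdomains, so no information from the first processor reaches the last within $T$ rounds. Its estimate is therefore the same on both instances. ∎

With the zero initial guess these instances have $d_\lambda\le1$. For $H=O(\omega)$, Theorems 1 and 3 thus show that the best worst-case error under QD is of order $(\omega T)^{-1/2}$. In particular, no nearest-neighbor scheme converges linearly, uniformly in the horizon, on this class.

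## V. A Nonconvex Example

We close with a problem that satisfies QD uniformly in $N$, but has neither strong duality nor global ADS. Let $N$ be even, $x_0^*=0$, $x_{i+1}=x_i+u_i$, and $Z_i=\{|x|\le2\}$. Take
$$
\ell_i(x,u)=3u^2+g_i\psi(x),\qquad\psi(x):=\min\{x^2,1\},
$$
with $g_i=3$ for even $i$ and $g_i=-1$ for odd $i$.

Set $v^*=0$ and $\lambda^*=0$. Let $S_i=0$ for even $i$ and $S_i=-\frac43\psi$ for odd $i$. Since $\sqrt\psi$ is $1$-Lipschitz, $\psi(x+u)\le2\psi(x)+2u^2$. At stages of either parity we therefore have
$$
\ell_i+S_{i+1}(x_{i+1})-S_i(x_i)\ge\tfrac13\big(u_i^2+\psi(x_i)\big)\ge\tfrac1{36}\|v_i\|^2.
$$
Proposition 1(a) gives QD with $m=1/18$ and $\beta=8/3$. Theorem 1 then applies with one overlap threshold for all $N$. The same holds if the inputs are restricted to be integers.

The dual function obtained by relaxing the dynamics is concave and even, so it is largest at $\lambda=0$. Its value there is $-N/2$, while the optimal value is $0$. Moreover, for odd $M$ the problem $\mathcal P_{M:M+2}(0,p)$ reduces to minimizing $3x^2+3\psi(x)+px$ over $x=x_{M+1}\in[-2,2]$. At $p=-6\sqrt2$ there are two global minimizers, $1/\sqrt2$ and $\sqrt2$. So the uniqueness and Lipschitz hypotheses of [1] both fail for $\Lambda=\mathbb R$.

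## VI. Conclusions

Overlapping temporal decomposition does not need decay of sensitivity to have a horizon-independent error bound. With tapered stage costs, quadratic dissipativity gives convergence to the global solution from any initial guess, at the optimal rate $(\omega T)^{-1/2}$. The result covers strongly convex constrained problems at every overlap, and nonconvex problems above an explicit threshold. When sensitivity does decay, restarting restores linear convergence. We have not optimized the constants or tested the scheme numerically. It remains open whether the optimal rate can be reached for nonconvex problems without convexifying the subproblems.
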